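\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}

\title{Overparameterised Weighted MMD on the Line\\ Has No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a probability measure with $N$ atoms to a target on the real line by minimising the Gaussian-kernel maximum mean discrepancy (MMD). If the support of the target has diameter $D$, we prove that every local minimum is global as soon as $N\geq C_0(1+D^2)$, where $C_0$ is an absolute constant. The minimising measure is then unique, and all other stationary points are unstable. The target need not be atomic, and the order $D^2$ cannot be improved. We also prove an explicit error bound for local minima, valid for every $N\geq3$. For fixed $D$, it lowers the number of particles known to guarantee accuracy $\varepsilon$ from $O(\varepsilon^{-4}\log(1/\varepsilon))$ to $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, which is optimal including the leading constant.
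\end{abstract}

\section{Introduction}

Quantisation replaces a probability measure $P^*$ by finitely many weighted points. When the points are to be used for integration, a natural criterion is the worst integration error over the unit ball of a reproducing kernel Hilbert space (RKHS) $\cH$. This is the maximum mean discrepancy \citep{gretton},
\[
\MMD(P,P^*)=\sup_{\|f\|_{\cH}\leq1}\Big|\int f\dd P-\int f\dd P^*\Big|.
\]
Writing $\mathbb S_N$ for the probability simplex in $\R^N$, we arrive at the problem
\begin{equation}\label{eq:problem}
\min_{\mathbf w\in\mathbb S_N,\ \boldsymbol x\in\R^N}F(\mathbf w,\boldsymbol x),
\qquad
F(\mathbf w,\boldsymbol x)=\MMD^2\Big(\sum_{i=1}^Nw_i\delta_{x_i},P^*\Big).
\end{equation}
Since $F$ is not convex, a descent method may stop at a \emph{spurious} local minimum, meaning one that is not global.

\citet{lks} recently showed that, for the one-dimensional Gaussian kernel, adding particles improves the landscape of \eqref{eq:problem}. If the target has support diameter at most $D$, then $O_D(\varepsilon^{-4}\log(1/\varepsilon))$ particles force every local minimum to have $\MMD<\varepsilon$. If the target has finitely many atoms, spurious minima disappear altogether beyond a threshold $N(P^*)$. Their bound on $N(P^*)$ blows up as the atoms become numerous, close together or light, and it does not apply to a target with infinite support. We therefore ask:
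\begin{quote}
\textit{For an arbitrary compactly supported target, does some finite number of particles make every local minimum globally optimal?}
\end{quote}

We show that it does, and we find the order of that number. Table~\ref{tab:results} compares our results with the earlier ones. There are three contributions.
\begin{enumerate}
\item For $N\geq C_0(1+D^2)$, every local minimum of \eqref{eq:problem} is global and the optimal measure is unique (Theorem~\ref{thm:main}). This includes targets that no finite number of particles can represent. For atomic targets, the threshold does not depend on the number, separation or weights of the atoms.
\item For every $N\geq2$, some target of diameter $2\sqrt N+O(1)$ has a spurious local minimum (Theorem~\ref{thm:lower}). The threshold is therefore of exact order $D^2$ for large $D$.
\item For all $N\geq3$ and all $D$, every local minimum satisfies $\MMD\leq(2eD^2/(N-2))^{N-2}$. This determines the accuracy threshold to leading order (Theorem~\ref{thm:accuracy}).
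\end{enumerate}

\begin{table}[t]
\caption{Sufficient numbers of particles for \eqref{eq:problem} with the Gaussian kernel and a target of diameter at most $D$. In the first row $D$ is fixed and $\varepsilon\to0$.}
\label{tab:results}
\centering\small\medskip
\begin{tabular}{p{0.34\textwidth}p{0.25\textwidth}p{0.32\textwidth}}
\toprule
\textbf{Every local minimum\dots} & \textbf{\citet{lks}} & \textbf{This paper}\\
\midrule
has $\MMD<\varepsilon$ & $O_D(\varepsilon^{-4}\log(1/\varepsilon))$ & $(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$, sharp\\[2mm]
is global (finite atomic target) & $N(P^*)$ & $C_0(1+D^2)$, sharp order\\[1mm]
is global (any target) & not covered & $C_0(1+D^2)$, sharp order\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The closest work is \citet{lks}, whose Theorems~6 and~7 we strengthen. We start from their maximum principle and their analysis of collisions, recalled in Prop.~\ref{prop:max}. They also study a relaxed problem with unconstrained weights, for which they obtain an accuracy threshold of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. They suspected on this basis that their simplex bound was not tight.

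For the population likelihood of a univariate Gaussian location mixture with free weights, \citet{balanov} prove that all local maxima are global when the model has at least as many components as the truth. Both papers obtain global optimality only when the target can be fitted exactly, by showing through zero counting that an inexact stationary point must contain a collision. For a general target the global minimiser is itself inexact and free of collisions, so we need a uniqueness argument instead.

Proving uniqueness by checking every critical point and then counting topologically is a classical strategy. \citet{barrow} uses it for generalised Gaussian quadrature. \citet{bcsw} use it to show that a smooth function with positive second derivative has a unique best approximation by piecewise linear splines once there are enough free knots. Section~\ref{sec:general} follows this strategy, and our task is to supply the estimates that it needs. In kernel quadrature with unconstrained weights, \citet{kks} prove that locally optimal nodes carry positive weights, and uniqueness of the optimal rule is a hypothesis in the flat-limit theorem of \citet{ks}.

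The rate $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ is known for \emph{best} approximation by finite Gaussian mixtures \citep{mwy}. The point of Theorem~\ref{thm:accuracy} is that all local minima of \eqref{eq:problem} attain it.

Several of our tools are borrowed. The zero counts belong to the theory of Chebyshev systems \citep{karlin}, in a form close to that of \citet{schiebinger}. The description of the Gaussian RKHS by entire functions is due to \citet{steinwart}. The Harish-Chandra--Itzykson--Zuber formula was applied to total positivity by \citet{gross} and to Gaussian interpolation by \citet{yarotsky}.

\section{Problem setup}

Let $k(x,y)=e^{-(x-y)^2}$ on $\R$. Other bandwidths follow by rescaling $D$. We write $\|\cdot\|$ for the norm of $\cH$, and put $k_y=k(\cdot,y)$, $\partial^jk_y=\partial_y^jk(\cdot,y)$ and $\mu_Q=\int k_y\dd Q(y)$. The convex hull of $\supp(P^*)$ is $[A,B]$, with $B-A\leq D$. For $P=\sum_iw_i\delta_{x_i}$, the \emph{witness function} $\Delta=\mu_P-\mu_{P^*}$ satisfies
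\[
F=\|\Delta\|^2,\qquad \langle f,\Delta\rangle=\int f\dd(P-P^*)\quad(f\in\cH).
\]

A point $(\mathbf w,\boldsymbol x)$ is \emph{stationary} if it satisfies the Karush--Kuhn--Tucker conditions: for some $c\in\R$ and all $i$,
\[
\Delta(x_i)\geq c,\qquad w_i(\Delta(x_i)-c)=0,\qquad w_i\Delta'(x_i)=0.
\]
Every local minimum is stationary. A location is \emph{active} if $P$ gives it positive mass, and a \emph{collision} is a pair $i\neq j$ with $x_i=x_j$. We call a stationary point \emph{regular} if $F>0$ and there is no collision, and we then label the particles so that $x_1<\dots<x_N$. As in \citet{lks}, a stationary point is \emph{unstable} if arbitrarily small perturbations of the locations can leave a fixed neighbourhood under the unweighted particle flow $\dot x_i=-\Delta'(x_i)$.

Lists of points may contain repetitions, and zeros are always counted with multiplicity. A list is \emph{doubled} if each of its points occurs exactly twice. For a list $Y$, let $V_Y$ be the span of the functions $\partial^jk_y$ with $y\in Y$ and $j$ less than the multiplicity of $y$. Put
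\[
\ell(f)=\pi^{-1/2}\int_\R f(z)\dd z,\qquad\text{so that}\quad \ell(k_y)=1,\quad \ell(\partial k_y)=0.
\]
At a stationary point, let $h=c-\Delta$ and let $X$ be the doubled list of active locations. Then $h$ vanishes on $X$, and hence
\begin{equation}\label{eq:identities}
F=\int h\dd P^*,\qquad \int f\dd(P-P^*)=c\,\ell(f)\quad\text{for all }f\in V_X.
\end{equation}

\begin{proposition}[{\citealp[Props.~9--12]{lks}}]\label{prop:max}
At a stationary point with $F>0$, we have $c>0$ and $h\geq0$. Every particle location is active, and the real zeros of $h$ are exactly these locations, each of multiplicity two. If there is a collision, the point is unstable and is not a local minimum.
\end{proposition}

It therefore remains to understand regular points. App.~\ref{app:proofs} contains a short proof of Prop.~\ref{prop:max}, and full proofs of all results that are only sketched below.

\section{Accuracy of local minima}

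Let $N_\varepsilon(D)$ be the least threshold beyond which every local minimum, for every target of diameter at most $D$, has $\MMD<\varepsilon$.

\begin{theorem}\label{thm:accuracy}
Let $N\geq3$. Every local minimum of $F$, and every stationary point that is not unstable, satisfies
\[
\MMD(P,P^*)\leq\Big(\frac{2eD^2}{N-2}\Big)^{N-2}.
\]
Conversely, if $P^*$ is uniform on $[0,D]$, every measure $P$ with $N$ atoms has $\MMD(P,P^*)\geq(c_D/N)^N$, where $c_D>0$ depends only on $D$. Hence, for fixed $D>0$,
\[
N_\varepsilon(D)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).
\]
\end{theorem}

\subsection{Structural properties of stationary points}

Under the simplex constraint, particles may lie outside $[A,B]$. We show that at most two of them do. By \eqref{eq:identities}, this calls for test functions whose integral has a known sign.

Given lists with $|Z|=|Y|-1$, there is a function $f_{Y,Z}\in V_Y$, unique up to a positive factor, whose real zeros are exactly $Z$ and which is positive near $+\infty$ (App.~\ref{app:extremal}).

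\begin{proposition}\label{prop:positive}
Let $Y=(y_1\leq\dots\leq y_n)$ and $Z=(z_1\leq\dots\leq z_{n-1})$. If $z_i\leq y_i$ for all $i<n$, then $\ell(f_{Y,Z})\geq0$.
\end{proposition}

\begin{proof}[Proof sketch]
Induction reduces the claim to showing that the kernel interpolant $H=\sum_i\alpha_ik_{y_i}$ of the constant $1$ stays below $1$ beyond its last node. If it returned to $1$, both $\alpha_i$ and $H'(y_i)$ would alternate in sign. This is impossible, because translation invariance gives $\sum_i\alpha_iH'(y_i)=0$.
\end{proof}

\begin{proposition}\label{prop:outer}
At a regular point with $N\geq2$, we have $x_2>A$ and $x_{N-1}<B$.
\end{proposition}

\begin{proof}
Suppose $x_{N-1}\geq B$, and let $f=f_{Y,Z}\in V_X$ with
\[
Y=(x_1,x_2,x_2,\dots,x_N,x_N),\qquad Z=(x_1,x_1,\dots,x_{N-2},x_{N-2},x_{N-1},x_N).
\]
Prop.~\ref{prop:positive} gives $\ell(f)\geq0$. The function $f$ vanishes at every particle and is positive at all other points of $[A,B]$. Since $\int h\dd P^*>0$, the target has mass away from the particles. Thus $\int f\dd(P-P^*)<0\leq c\,\ell(f)$, contradicting \eqref{eq:identities}. The other inequality follows by reflection.
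\end{proof}

\subsection{Matching bounds}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
By Prop.~\ref{prop:max} we may assume the point is regular. Then $h$ has at least $n=2(N-2)$ zeros in $[A,B]$, by Prop.~\ref{prop:outer}. The remainder formula for Hermite interpolation and the identity $\|\partial^nk_y\|^2=(2n)!/n!$ give
\[
F\leq\max_{[A,B]}h\leq\frac{D^n}{n!}\sup_{\R}|\Delta^{(n)}|
\leq\frac{D^n}{n!}\sqrt{\frac{(2n)!}{n!}}\sqrt F\leq\frac{(2D)^n}{\sqrt{n!}}\sqrt F.
\]
The upper bound follows from $n!\geq(n/e)^n$.

For the converse, let $q$ be the multiple of $\prod_i(z-x_i)$ with $\int q^2\dd P^*=1$. Expanding $q$ in the Legendre polynomials of $[0,D]$ shows that the absolute values of its coefficients sum to at most $C_D^N$. Since $\|z^je^{-z^2}\|^2=j!/2^j$, the function $f=q^2e^{-z^2}$ has $\|f\|\leq C_D^{2N}(2N)^N$. It also has $\int f\dd(P^*-P)\geq e^{-D^2}$, which proves the lower bound. Both bounds equal $\exp(-N\log N+O_D(N))$, and this gives the asymptotics of $N_\varepsilon(D)$.
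\end{proof}

\section{Global optimality of local minima}\label{sec:global}

Our main result removes the accuracy parameter entirely.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $P^*$ be any probability measure on $\R$ whose support has diameter at most $D$, and let $N\geq C_0(1+D^2)$. Then exactly one measure $P_N$ attains the minimum in \eqref{eq:problem}, and every local minimum of $F$ represents $P_N$. Every stationary point that does not represent $P_N$ contains a collision and is unstable.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $b$ such that, for every $N\geq2$, the function $F$ has a spurious local minimum for some target with $N+1$ atoms and diameter $2\sqrt N+2b$.
\end{theorem}

To prove Theorem~\ref{thm:main}, we show that every regular point is a nondegenerate local minimum, and then count these points by deforming the target. Throughout the proof we translate so that $A=0$, and we put
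\begin{equation}\label{eq:standing}
L=\max\{1,D\},\qquad r=\sqrt N/20,\qquad N\geq C_0L^2.
\end{equation}
The letter $C$ denotes absolute constants that do not depend on $C_0$. We choose $C_0$ last, so $N$ may be assumed large and $L/\sqrt N$ small. In particular, $2L\leq r$ and $2(N-2)\geq N+2$. Props.~\ref{prop:division}--\ref{prop:interlace} are stated under \eqref{eq:standing}.

\subsection{Structural properties of stationary points}

The basic estimate says that removing one of many zeros reduces the RKHS norm by a factor of order $\sqrt N$.

\begin{proposition}\label{prop:division}
Let $f\in\cH$ and $c\in\R$, and suppose $c-f$ has more than $N$ zeros in $[-r,r]$. Then $c^2\sqrt N\leq C\|f\|^2$. Moreover, for each zero $a\in[-r,r]$, the function $(c-f(z))/(z-a)$ belongs to $\cH$ and has norm at most $C\|f\|/\sqrt N$.
\end{proposition}

\begin{proof}[Proof sketch]
The squared norm of $\cH$ is an integral over the complex plane. The zeros make the disc $|z|\leq2r$ contribute almost nothing to it, and outside this disc $|z-a|\geq r$.
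\end{proof}

At a regular point, define
\[
\mathrm d\sigma=\frac{h\dd P^*}{F},\qquad d_i=\frac{w_ih''(x_i)}{2F}>0.
\]
By \eqref{eq:identities}, $\sigma$ is a probability measure on $[0,L]$ with no mass at the particles. The next result is an approximate form of the orthogonality of Lagrange polynomials at classical Gauss nodes.

\begin{proposition}\label{prop:orth}
At a regular point, for all $i\neq j$ with $|x_i|,|x_j|\leq r$,
\[
\Big|\int\frac{\mathrm d\sigma(y)}{y-x_i}\Big|\leq\frac C{\sqrt N},\qquad
\Big|\int\frac{\mathrm d\sigma(y)}{(y-x_i)(y-x_j)}\Big|\leq\frac CN,\qquad
\int\frac{\mathrm d\sigma(y)}{(y-x_i)^2}\leq d_i+\frac CN.
\]
\end{proposition}

\begin{proof}
Put $h_i=h/(z-x_i)$ and $h_{ij}=h_i/(z-x_j)$, allowing $j=i$. By Prop.~\ref{prop:outer}, $h$ has at least $N+2$ zeros in $[0,L]$. Two applications of Prop.~\ref{prop:division} give
\begin{equation}\label{eq:hi}
\|h_i\|\leq C\sqrt{F/N},\qquad \|h_{ij}\|\leq C\sqrt F/N.
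\end{equation}
Now apply $|\int f\dd(P-P^*)|\leq\|f\|\sqrt F$ to these functions. The integrals of $h_i$ and of $h_{ij}$, $j\neq i$, against $P$ vanish. Finally, $\int h_{ii}\dd P=Fd_i$ and $\int h_{ii}\dd P^*\geq F\int(y-x_i)^{-2}\dd\sigma$.
\end{proof}

We can now deal with the two particles that Prop.~\ref{prop:outer} leaves uncontrolled.

\begin{proposition}\label{prop:hull}
At a regular point, every particle lies in $(A,B)$.
\end{proposition}

\begin{proof}[Proof sketch]
If $x_N\geq B$, the first bound in Prop.~\ref{prop:orth} forces $x_N\geq\sqrt N/C$. We build a function $G\in V_X$ that is at least $1$ on $[A,B]$ and at most $1$ at the particles, so that $\ell(G)\leq0$ by \eqref{eq:identities}. The interior particles contribute an amount $T\geq\sqrt N/C$ to $\ell(G)$, and the distant particle reduces it by at most $C\sqrt T$. This is a contradiction. The complete argument is in App.~\ref{app:hull}.
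\end{proof}

\begin{proposition}\label{prop:hessian}
At a regular point, the Hessian of $F$ in $(\mathbf w,\boldsymbol x)$ is positive definite.
\end{proposition}

\begin{proof}
By Prop.~\ref{prop:hull}, both Prop.~\ref{prop:orth} and \eqref{eq:hi} apply to all particles. We first bound $\Lambda=\sum_i1/d_i$. The function $g(y)=\sum_id_i^{-1}(y-x_i)^{-1}$ satisfies
\[
\int g^2\dd\sigma\leq\Lambda+\frac{C\Lambda^2}N,\qquad
\int yg(y)\dd\sigma(y)=\sum_i\frac1{d_i}\Big(1+x_i\int\frac{\mathrm d\sigma(y)}{y-x_i}\Big)\geq\frac\Lambda2.
\]
By the Cauchy--Schwarz inequality, $\Lambda^2/4\leq L^2(\Lambda+C\Lambda^2/N)$. For large $C_0$ this yields $\Lambda\leq8L^2$.

Now perturb the configuration to $(w_i+ta_i,x_i+tv_i)_i$, with $(\mathbf a,\mathbf v)\neq0$. The first variation of the witness is $E=\sum_i(a_ik_{x_i}+w_iv_i\partial k_{x_i})$, which is nonzero by linear independence. Since $\Delta'(x_i)=0$,
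\[
\frac12\frac{\mathrm d^2F}{\mathrm dt^2}\Big|_{t=0}=\|E\|^2+\sum_iw_iv_i^2\Delta''(x_i)=\|E\|^2-2F\sum_id_iv_i^2.
\]
The reproducing property gives $\langle E,h_i\rangle=Fd_iv_i$. Hence $F(d_iv_i)^2\leq C\|E\|^2/N$ by \eqref{eq:hi}, and
\[
2F\sum_id_iv_i^2\leq\frac{C\Lambda}N\|E\|^2\leq\frac{CL^2}N\|E\|^2\leq\frac12\|E\|^2.\qedhere
\]
\end{proof}

\subsection{Well-specified targets}

\begin{proposition}\label{prop:interlace}
If $\supp(P^*)$ has at most $N$ points, there is no regular point.
\end{proposition}

\begin{proof}
Consider a regular point. By Prop.~\ref{prop:hull}, $A<x_1$ and $x_N<B$. If $P^*$ had no mass in $(x_i,x_{i+1})$, then $\int(y-x_i)^{-1}(y-x_{i+1})^{-1}\dd\sigma\geq L^{-2}$, contradicting Prop.~\ref{prop:orth}. The support therefore contains $A$, $B$ and a point in each of the $N-1$ gaps.
\end{proof}

Together with Prop.~\ref{prop:max}, this proves Theorem~\ref{thm:main} for such targets, with $P_N=P^*$.

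\subsection{Arbitrary compactly supported targets}\label{sec:general}

The parameter space is not compact, so we first record that a minimiser exists. The proof is in App.~\ref{app:exist}.

\begin{proposition}\label{prop:exist}
For every $N$ and every target, the minimum in \eqref{eq:problem} is attained.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to treat a target with more than $N$ support points. Then $F>0$ everywhere, so all local minima, including the global ones, are regular by Prop.~\ref{prop:max}. It suffices to show that there is only one regular point.

Fix a probability measure $P_0$ with exactly $N$ atoms, all in $[A,B]$. Let $F_t$ be the objective for the target $P_t^*=(1-t)P_0+tP^*$. Let $\mathcal Z$ be the set of triples $(t,\mathbf w,\boldsymbol x)$ with $t\in[0,1]$ such that $(\mathbf w,\boldsymbol x)$ is stationary for $F_t$, all weights are positive, and $x_1<\dots<x_N$. For $t>0$, the fibre of $\mathcal Z$ over $t$ is the set of regular points of $F_t$. By Prop.~\ref{prop:interlace}, the fibre over $0$ consists of the single configuration representing $P_0$.

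We claim that $\mathcal Z$ is compact. It is bounded by Prop.~\ref{prop:hull}, and any limit $(t,\mathbf w,\boldsymbol x)$ of its points is stationary for $F_t$. If $F_t=0$ there, then $P=P_t^*$. This forces $t=0$, and the limit lies in $\mathcal Z$. Suppose instead that $F_t>0$. A collision in the limit would merge two double zeros of $h$ into a zero of multiplicity at least four, which Prop.~\ref{prop:max} forbids. The limit is therefore regular, and again lies in $\mathcal Z$.

The Hessian of $F_t$ is positive definite at every point of $\mathcal Z$. For $t>0$ this is Prop.~\ref{prop:hessian}, and for $t=0$ the quadratic form is $2\|E\|^2$. Apply the implicit function theorem on the affine space $\sum_iw_i=1$. It shows that the projection $\mathcal Z\to[0,1]$ is a local homeomorphism. By compactness, all fibres have the same finite cardinality, which is one.
\end{proof}

\subsection{Sharpness of the threshold}

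\begin{proof}[Proof sketch for Theorem~\ref{thm:lower}]
Put almost all the target mass on $N-1$ atoms near the origin. These hold $N-1$ particles in place, and small movements of those particles have little effect beyond distance $\sqrt N+O(1)$. Now add two light atoms of unequal mass at $\pm(\sqrt N+b)$. The remaining particle can settle at either of them, and settling at the lighter one is suboptimal. The complete argument is in App.~\ref{app:lower}.
\end{proof}

\section{Conclusion}

\textbf{Summary.} For the Gaussian kernel on the line, a number of particles quadratic in the diameter of the target removes all spurious local minima of weighted MMD quantisation, and no smaller order suffices for all targets. Whether the target can be represented exactly plays no role in this threshold. In addition, the error of every local minimum decays at the optimal rate $\exp(-N\log N+O_D(N))$.

\textbf{Limitations and future work.} We have not computed $C_0$, and the value implied by App.~\ref{app:hull} is very large. Theorem~\ref{thm:lower} shows only that $C_0\geq1/4$. The upper bound in Theorem~\ref{thm:accuracy} involves no such constant. Our proofs are specific to one dimension and to the Gaussian kernel, and we have not treated unconstrained weights. Finally, these are statements about the landscape, and they give no convergence rate for any algorithm.

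\appendix

\section{Background and preliminaries}

We write $(Y,y)$ for the list $Y$ with $y$ appended, and $Y\setminus y$ for $Y$ with one copy of $y$ removed.

\subsection{The Gaussian RKHS}

The space $\cH$ consists of the entire functions that are real on $\R$ and for which
\begin{equation}\label{eq:fock}
\|f\|^2=\int_{\mathbb C}|f|^2\dd\gamma,\qquad \mathrm d\gamma(x+iy)=\frac2\pi e^{-4y^2}\dd x\dd y,
\end{equation}
is finite. The functions $\sqrt{2^j/j!}\,z^je^{-z^2}$, $j\geq0$, form an orthonormal basis \citep{steinwart}.

The orthogonal complement $W_Y$ of $V_Y$ consists of the functions in $\cH$ that vanish on $Y$. Its reproducing kernel is $R_Y(\cdot,y)=k_y-\Pi_Yk_y$, where $\Pi_Y$ is the projection onto $V_Y$. Let $H_Y\in V_Y$ satisfy $\langle H_Y,f\rangle=\ell(f)$ for all $f\in V_Y$, and put $u_Y=1-H_Y$. Then $u_Y$ vanishes on $Y$, and
\begin{equation}\label{eq:uT}
u_Y(y)=\ell\big(R_Y(\cdot,y)\big),\qquad T_Y:=\ell(H_Y)=\|H_Y\|^2\geq1.
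\end{equation}

\subsection{Zero counting}

Define the commuting operators
\[
\cD_sf=\tfrac12f'+(z-s)f=\tfrac12e^{-(z-s)^2}\big(e^{(z-s)^2}f\big)'.
\]
They satisfy $\cD_sk_y=(y-s)k_y$, and $V_Y$ is the null space of $\prod_{y\in Y}\cD_y$. Thus $\cD_s$ preserves $V_Y$, and maps it into $V_{Y\setminus s}$ if $s\in Y$. By Rolle's theorem, if $f$ has zeros $\zeta_0\leq\dots\leq\zeta_n$, then $\cD_sf$ has $n$ zeros, the $j$th of which lies in $[\zeta_{j-1},\zeta_j]$.

\begin{lemma}\label{lem:zeros}
\textup{(i)} A nonzero $f\in V_Y$ has at most $|Y|-1$ real zeros. Hence Hermite interpolation from $V_Y$ on any list of $|Y|$ points is uniquely solvable.

\textup{(ii)} Let $S$ be doubled, $f\in V_S$ and $c>0$, and let $\nu\geq0$ be a finite measure with compact support. Then $c+\mu_\nu-f$ has at most $|S|$ real zeros.
\end{lemma}

\begin{proof}
Part (i) follows from Rolle's theorem by induction on $|Y|$. For (ii), note that $c+\mu_\nu=\int k_y\dd\tilde\nu(y)$ with $\mathrm d\tilde\nu=\mathrm d\nu+c\pi^{-1/2}\dd y$. Applying $\prod_{s\in S}\cD_s$ to $c+\mu_\nu-f$ gives $\int k_y\prod_{s\in S}(y-s)\dd\tilde\nu(y)$, which is positive everywhere. Each factor lowers the number of zeros by at most one.
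\end{proof}

\subsection{Functions with the maximal number of zeros}\label{app:extremal}

For real vectors $a,y\in\R^n$, the formula of \citet{hc} and \citet{iz} states that
\[
\det[k(a_i,y_j)]_{i,j=1}^n=c_n\prod_{i<j}(a_j-a_i)(y_j-y_i)\int_{\mathrm U(n)}e^{-\|\diag(a)-U\diag(y)U^*\|_{\mathrm F}^2}\dd U,
\]
where $c_n>0$ and $\mathrm dU$ is Haar measure. For $|Y|=n$ and $|Z|=n-1$, we define
\begin{align}
f_{Y,Z}(z)&=\prod_{\zeta\in Z}(z-\zeta)\int_{\mathrm U(n)}e^{-\|\diag(Z,z)-U\diag(Y)U^*\|_{\mathrm F}^2}\dd U\notag\\
&=\prod_{\zeta\in Z}(z-\zeta)\int e^{-(z-s)^2}\dd m_{Y,Z}(s).\label{eq:rep}
\end{align}
Here $s$ is the last diagonal entry of $U\diag(Y)U^*$, so $m_{Y,Z}$ is a nonzero positive measure on the convex hull of $Y$. For distinct points, the determinant formula shows that $\prod_{y\in Y}\cD_y$ annihilates $f_{Y,Z}$. By continuity the same holds for all lists, so $f_{Y,Z}\in V_Y$. By Lemma~\ref{lem:zeros}(i), every element of $V_Y$ that vanishes on $Z$ is a multiple of $f_{Y,Z}$.

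\begin{lemma}\label{lem:shape}
\textup{(i)} Let $f=f_{Y,Z}$ with $Z$ nonempty. For $z>\max Z$,
\[
-2-\frac{|Z|}{(z-\max Z)^2}\leq(\log f)''(z)\leq-2,\qquad (\log f)'(z)>2(\max Y-z).
\]

\textup{(ii)} Let $|Z|=|Y|-2$, and let $Y'$ be $Y$ with one entry removed. The ratio $\tau=f_{Y,(Z,a)}/f_{Y',Z}$ is increasing on $\R$ and vanishes at $a$. If $a'<a$, then $f_{Y,(Z,a')}$ is a positive multiple of $f_{Y,(Z,a)}+tf_{Y',Z}$ for some $t>0$.

\textup{(iii)} Let $r=\sqrt N/20$. If $Y\subset[0,\infty)$, $Z\subset[0,r]$ and $|Z|=|Y|-1\geq N$, then
\[
\max_{[-r,r]}|f_{Y,Z}|\leq e^{-N/2}\min_{[5r,6r]}f_{Y,Z}.
\]
\end{lemma}

\begin{proof}
(i) The integral in \eqref{eq:rep} is $e^{-z^2}$ times a log-convex function, which gives the lower bound on $(\log f)''$. Next, $v(z)=\frac12(\log f)'(z)+z$ equals $s$ exactly when $\cD_sf(z)=0$. The nonzero function $\cD_sf\in V_Y$ has at least $|Z|-1$ zeros in the convex hull of $Z$, and hence at most one outside it. Thus $v$ is injective on $(\max Z,\infty)$. It tends to $+\infty$ at the left endpoint, so it is strictly decreasing, and $(\log f)''\leq-2$. Finally, by Lemma~\ref{lem:zeros}(i), $f$ does not lie in the space of any proper sublist of $Y$. Its leading term at $+\infty$ is therefore centred at $\max Y$, and $v$ decreases to $\max Y$.

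(ii) By \eqref{eq:rep}, $\tau$ is smooth and has the sign of $z-a$. For each $t$, the function $(\tau+t)f_{Y',Z}\in V_Y$ has at most one zero besides $Z$. So $\tau$ is injective, and hence increasing. For the last claim take $t=-\tau(a')$.

(iii) Let $|z|\leq r$ and $5r\leq z'\leq6r$. In \eqref{eq:rep} we have $|z-\zeta|\leq\frac12(z'-\zeta)$, and $(z'-s)^2-(z-s)^2\leq36r^2$ because $s\geq0$. The claim follows from $2^{-N}e^{36r^2}\leq e^{-N/2}$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Maximum principle}

\begin{proof}[Proof of Prop.~\ref{prop:max}]
We follow \citet{lks}. By Lemma~\ref{lem:zeros}(ii), $u_X$ has no zeros besides $X$. It tends to $1$ at infinity, so it is positive off $X$. By \eqref{eq:identities}, $P^*$ has mass off $X$, and $cT_X=\int H_X\dd(P-P^*)=\int u_X\dd P^*>0$. Thus $c>0$. Lemma~\ref{lem:zeros}(ii) now applies to $h=c+\mu_{P^*}-\mu_P$. Its zeros are exactly $X$, and it is positive elsewhere. Stationarity gives $h(x_i)\leq0$ for every $i$, so every location is active.

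Suppose $x_i=x_j$. An arbitrarily small exchange of weight among the particles at that location, which leaves $P$ unchanged, makes $w_i$ and $w_j$ positive. Moving the two particles by $-w_jt$ and $w_it$ then changes $F$ by $w_iw_j(w_i+w_j)\Delta''(x_i)t^2+o(t^2)$, which is negative for small $t\neq0$. Under the flow, the gap $g=x_j-x_i$ obeys $\dot g=-\Delta''(\xi)g$ for some $\xi$ between the particles. A nonzero gap therefore grows exponentially while the configuration stays nearby.
\end{proof}

\subsection{Positivity of the integral}

\begin{proof}[Proof of Prop.~\ref{prop:positive}]
The quantity $\ell(f_{Y,Z})$ is continuous in $(Y,Z)$. It thus suffices to prove $\ell(f_{Y,Z})>0$ when neither list has repetitions. We use induction on $|Y|$, the case $|Y|=1$ being clear. Let $Y=(y_1<\dots<y_{n+1})$ and $Y'=Y\setminus y_1$.

First let $Z=(y_1,\dots,y_n)$. Then $f_{Y,Z}$ is a positive multiple of $R_Z(\cdot,y_{n+1})$, so by \eqref{eq:uT} we must show $u_Z(y_{n+1})>0$. Since $y_{n+1}>y_n$ is arbitrary and $u_Z\to1$ at infinity, it is enough to exclude $u_Z(y_{n+1})=0$.

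Suppose this equality holds, so that $\ell(f_{Y,Z})=0$. Write $H_Z=\sum_{i\leq n}\alpha_ik_{y_i}$. Let $b_i\in V_Z$ and $\tilde b_i\in V_{Y'}$ equal $1$ at $y_i$ and vanish on $Z\setminus y_i$. Their difference is a multiple of $f_{Y,Z}$, so
\[
\alpha_i=\langle H_Z,b_i\rangle=\ell(b_i)=\ell(\tilde b_i).
\]
The function $(-1)^{n-i}\tilde b_i$ is a positive multiple of $f_{Y',Z\setminus y_i}$, to which the induction hypothesis applies. Hence $(-1)^{n-i}\alpha_i>0$.

Exactly $\lceil n/2\rceil$ of the $\alpha_i$ are therefore positive. Apply Lemma~\ref{lem:zeros}(ii) with $S$ the doubled list of the corresponding nodes, and with $\nu$ collecting the other terms. It shows that $u_Z$ has at most $2\lceil n/2\rceil\leq n+1$ zeros. So its zeros are exactly $y_1,\dots,y_{n+1}$, they are simple, and the numbers $H_Z'(y_i)$ alternate in sign. All the products $\alpha_iH_Z'(y_i)$ then have the same strict sign. This contradicts
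\[
\sum_i\alpha_iH_Z'(y_i)=-2\sum_{i,j}\alpha_i\alpha_j(y_i-y_j)k(y_i,y_j)=0.
\]

For general $Z$, start from $(y_1,\dots,y_n)$ and lower the $i$th zero from $y_i$ to $z_i$, for $i=1,\dots,n$ in turn. By Lemma~\ref{lem:shape}(ii), up to a positive factor, each step adds a nonnegative multiple of $f_{Y',Z_0}$, where $Z_0$ lists the zeros that stay fixed. The $j$th entry of $Z_0$ is at most $y_{j+1}$, so $\ell(f_{Y',Z_0})>0$ by induction. The integral thus stays positive.
\end{proof}

\subsection{Division estimate}

\begin{proof}[Proof of Prop.~\ref{prop:division}]
Let $\mathcal B=\{|z|\leq2r\}$ and $\mathcal A=\{7r\leq|z|\leq8r\}$. Let $g$ be entire with at least $N$ zeros in $[-r,r]$, and let $q$ be the monic polynomial formed from $N$ of them. Then $|q|\leq(3r)^N$ on $\mathcal B$ and $|q|\geq(6r)^N$ on $\mathcal A$. The circular means of $|g/q|^2$ are nondecreasing in the radius, and $\mathcal A$ has larger area than $\mathcal B$. Therefore
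\begin{equation}\label{eq:hole}
\int_{\mathcal B}|g|^2\dd\gamma\leq4^{-N}e^{256r^2}\int_{\mathcal A}|g|^2\dd\gamma\leq2^{-N}\int_{\mathcal A}|g|^2\dd\gamma.
\end{equation}
Taking $g=c-f$ gives
\[
|c|\gamma(\mathcal B)^{1/2}-\|f\|\leq2^{-N/2}\big(|c|\gamma(\mathcal A)^{1/2}+\|f\|\big).
\]
Since $\gamma(\mathcal B)\geq r/C$, $\gamma(\mathcal A)\leq Cr$ and $N$ is large, we obtain $c^2r\leq C\|f\|^2$.

Now take $g=(c-f)/(z-a)$ in \eqref{eq:hole}. As $|z-a|\geq r$ outside $\mathcal B$,
\[
\int_{\mathbb C}|g|^2\dd\gamma\leq4\int_{\mathbb C\setminus\mathcal B}\frac{c^2+|f|^2}{|z-a|^2}\dd\gamma
\leq C\Big(\frac{c^2}r+\frac{\|f\|^2}{r^2}\Big)\leq\frac{C\|f\|^2}N.
\]
The claim follows from \eqref{eq:fock}.
\end{proof}

\subsection{Containment in the convex hull}\label{app:hull}

Fix a regular point, under \eqref{eq:standing}. Let $0<s_1<\dots<s_m<L$ be the particles in $(A,B)$. Let $S=(y_1\leq\dots\leq y_n)$ be their doubled list, so that $n=2m$. By Prop.~\ref{prop:outer}, $N+2\leq n\leq2N$. We abbreviate $R_S,H_S,u_S,T_S$ to $R,H,u,T$. Lemma~\ref{lem:zeros}(ii) shows that $u>0$ off $S$. Prop.~\ref{prop:division}, applied with $f=H$ and constant $1$, gives
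\begin{equation}\label{eq:T}
T\geq\sqrt N/C.
\end{equation}

Put $p=R(\cdot,0)/u(0)$. This is a positive multiple of $f_{(0,S),S}$, so $p\geq0$, and $\ell(p)=1$ by \eqref{eq:uT}. By Lemma~\ref{lem:shape}(i), $p$ has a unique maximiser $z_+$ on $(s_m,\infty)$. With $M=p(z_+)$, Lemma~\ref{lem:shape}(i) and (iii) give
\begin{equation}\label{eq:p}
p(z)\leq Me^{-(z-z_+)^2}\quad(z>s_m),\qquad p(z)\leq e^{-N/2}M\quad(|z|\leq r).
\end{equation}
In particular $z_+>r$. Also, \eqref{eq:rep} gives $0=(\log p)'(z_+)\leq n/(z_+-L)-2(z_+-L)$, so $z_+\leq L+\sqrt N$. We first show that this peak carries a fixed share of the mass of $p$.

\begin{lemma}\label{lem:peak}
We have $M\geq1/C$.
\end{lemma}

\begin{proof}
Let $\varphi_i$ be $f_{S,S\setminus s_i}$ scaled to unit norm. Off $S$, it has the sign of $z-s_i$. We claim that
\begin{equation}\label{eq:comparable}
|\varphi_j|\leq6|\varphi_i|\quad\text{outside }(-L,2L),\qquad\text{for all }i,j.
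\end{equation}
Write $R_i=R_{S\setminus s_i}$. Since $W_{S\setminus s_i}=\R\varphi_i\oplus W_S$, we have $R_i(z,z)=\varphi_i(z)^2+R(z,z)$. By Prop.~\ref{prop:division}, division by $z-s_i$ maps $W_S$ into $W_{S\setminus s_i}$ with norm at most $C/\sqrt N$. Hence $R(z,z)\leq C(z-s_i)^2R_i(z,z)/N$. For $z\in\{-L,2L\}$ it follows that $R_i(z,z)\leq2\varphi_i(z)^2$.

For $j\neq i$, the function
\[
\frac{z-s_j}{z-s_i}\varphi_j=\varphi_j+(s_i-s_j)\frac{\varphi_j}{z-s_i}
\]
lies in $W_{S\setminus s_i}$ and has norm at most $1+CL/\sqrt N\leq2$. At $z\in\{-L,2L\}$ we have $|z-s_i|\leq2|z-s_j|$, and so $|\varphi_j(z)|\leq4\sqrt2\,|\varphi_i(z)|$. Thus $6\varphi_i-\varphi_j\in V_S$ is negative at $-L$ and positive at $2L$. It has an odd number of zeros in between, and $n-2$ of them are prescribed. As $n$ is even, it has $n-1$ zeros there and none elsewhere. This proves \eqref{eq:comparable}.

Prop.~\ref{prop:positive} gives $\ell(\varphi_m)\geq0$. With Lemma~\ref{lem:shape}(iii), this implies
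\[
\int_{-\infty}^{-L}|\varphi_m|\leq\int_{s_m}^\infty\varphi_m\leq2\int_{2L}^\infty\varphi_m.
\]
By \eqref{eq:comparable}, $\int_{-\infty}^{-L}|\varphi_i|\leq72\int_{2L}^\infty\varphi_i$ for every $i$.

Now consider $q=\cD_0p=\frac12p'+zp\in V_S$. It satisfies $q(s_i)=0$ and $q'(s_i)=\frac12p''(s_i)>0$, so it is a positive combination of the $\varphi_i$. Using \eqref{eq:p} and $z_+\leq L+\sqrt N$, we obtain
\[
r\int_{-\infty}^{-r}p-\frac{p(-r)}2\leq-\int_{-\infty}^{-r}q\leq72\int_{2L}^\infty q\leq72\int_{2L}^\infty zp(z)\dd z\leq C\sqrt N\,M.
\]
Hence $\int_{-\infty}^{-r}p\leq CM$. By \eqref{eq:p}, also $\int_{-r}^\infty p\leq CM$. The lemma follows since $\int p=\sqrt\pi$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:hull}]
By reflection, it suffices to derive a contradiction from $x:=x_N\geq B$. If $x\leq r$, Prop.~\ref{prop:orth} gives $1/x\leq\int(x-y)^{-1}\dd\sigma(y)\leq C/\sqrt N$. So in all cases $x\geq\sqrt N/C$, and for large $C_0$,
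\begin{equation}\label{eq:far}
x-L\geq\sqrt N/C.
\end{equation}

\emph{Step 1: the test function.}
Let $G\in V_{(S,x,x)}\subset V_X$ be such that $1-G$ vanishes on $(0,S,x)$. By Lemma~\ref{lem:zeros}(ii) there are no further zeros. So $G\geq1$ on $[0,x]$ and $G<1$ elsewhere. Thus $G\geq1$ on the support of the target and $G\leq1$ at every particle, including a possible particle $x_1\leq0$. Since $c>0$, \eqref{eq:identities} yields $\ell(G)\leq0$.

To compute $\ell(G)$, put
\[
\rho=R(x,x),\qquad\theta=\frac{\partial_2R(x,x)}\rho,\qquad\chi=\frac{R(\cdot,x)}\rho,\qquad\phi=\partial_2R(\cdot,x)-\theta R(\cdot,x).
\]
The function $\chi$ is a positive multiple of $f_{(S,x),S}$. Hence $\chi\geq0$, and $\theta=(\log\chi)'(x)>0$ by Lemma~\ref{lem:shape}(i). The function $\phi$ vanishes on $(S,x)$ and has leading term $\partial k_x$ at $+\infty$, so it is a positive multiple of $f_{(S,x,x),(S,x)}$. Consequently,
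\begin{equation}\label{eq:phi}
\phi(0)=u(0)\big(p'(x)-\theta p(x)\big)<0,\qquad\ell(\phi)=u'(x)-\theta u(x)\geq0,
\end{equation}
where the second inequality is Prop.~\ref{prop:positive}.

The conditions on $(S,x)$ give $G=H+u(x)\chi-t\phi$ for some $t$. The condition at $0$ reads $u(0)=u(x)\chi(0)+t|\phi(0)|$, so $t\leq u(0)/|\phi(0)|$. Therefore
\[
\ell(G)\geq T-J,\qquad J:=\frac{u(0)\ell(\phi)}{|\phi(0)|}=\frac{u'(x)-\theta u(x)}{\theta p(x)-p'(x)}.
\]
We will show that $J\leq C\sqrt T$. By \eqref{eq:T}, this gives $\ell(G)>0$ for large $C_0$, which is the required contradiction.

\emph{Step 2: the case $x\geq z_++1$.}
Here $p'(x)\leq-2p(x)$ by Lemma~\ref{lem:shape}(i). Since $\theta>0$, we have $J\leq|H'(x)|/|p'(x)|$.

Put $y_{n+1}=0$. For $0\leq j\leq n$, let $e_j$ be $f_{(y_1,\dots,y_{j+1}),(y_1,\dots,y_j)}$ scaled to unit norm. Then $e_0,\dots,e_{n-1}$ is the orthonormal Newton basis of $V_S$, and $e_n$ is a positive multiple of $p$. By Lemma~\ref{lem:shape}(ii), each ratio $e_{j+1}/e_j$ is increasing. So for $j<n$ the function $\xi_j=e_j/p$ is positive and decreasing on $(s_m,\infty)$.

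On $[z_+,\infty)$, Lemma~\ref{lem:shape}(i) gives $(\log\xi_j)''\geq-n/(r-L)^2\geq-C$. Writing $\lambda=|\xi_j'(x)|/\xi_j(x)$, Taylor's theorem gives
\[
\xi_j(z_+)\geq\xi_j(x-1)\geq\xi_j(x)e^{\lambda-C}\geq e^{-C}|\xi_j'(x)|.
\]
Thus $|e_j'(x)|\leq\xi_j(x)|p'(x)|+|\xi_j'(x)|p(x)\leq C|p'(x)|\,e_j(z_+)/M$. Since $\sum_{j<n}e_j(z_+)^2\leq1$, Lemma~\ref{lem:peak} yields
\[
J\leq\frac{\|H\|}{|p'(x)|}\Big(\sum_{j<n}e_j'(x)^2\Big)^{1/2}\leq\frac{C\sqrt T}M\leq C\sqrt T.
\]

\emph{Step 3: the case $x<z_++1$.}
Let $\psi=\chi+\chi(0)\phi/|\phi(0)|$. It vanishes on $(0,S)$ and has $\psi(x)=1$, so it is a positive multiple of $f_{(S,x,x),(0,S)}$. Since $\ell(\chi)\geq0$ and $\chi(0)=u(0)p(x)/\rho$,
\begin{equation}\label{eq:J}
J\leq\rho\,\ell(\psi)/p(x).
\end{equation}
The first inequality in \eqref{eq:phi} holds with any point of $(s_m,\infty)$ in place of $x$. It says that $R(z,z)/p(z)^2$ is increasing there. As $R(z,z)\leq1$ and $(\log p)''\geq-C$ on $[z_+,\infty)$, we get
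\begin{equation}\label{eq:rho}
\rho/p(x)^2\leq1/p(z_++1)^2\leq C/M^2.
\end{equation}

To bound $\ell(\psi)$, we compare $g=4\cD_x^2\psi$ with $p$. The function $g$ is a nonzero element of $V_S$. By Rolle's theorem it has zeros $\zeta_j\leq y_{j+1}$, $j=1,\dots,n-1$. Up to a constant factor, it is thus obtained from $\varphi_1\propto f_{S,(y_2,\dots,y_n)}$ by lowering the zeros one at a time. By Lemma~\ref{lem:shape}(ii), each step multiplies the function by a factor $1+t/\tau$ with $t\geq0$, which is positive and nonincreasing on $(s_m,\infty)$. The same lemma shows that $p/\varphi_1$ is increasing. Hence
\begin{equation}\label{eq:gp}
|g|/p\quad\text{is positive and nonincreasing on }(s_m,\infty).
\end{equation}

On that interval, put $\omega(z)=(\log\psi)'(z)+2(z-x)$, so that $g=(\omega^2+\omega')\psi$. By Lemma~\ref{lem:shape}(i), $\omega>0$. By the same lemma and \eqref{eq:far}, there is an absolute constant $C_1$ with $-C_1\leq\omega'\leq0$ on $[x,\infty)$. Let $z_*=x+\delta$ be the maximiser of $\psi$ on $(s_m,\infty)$. Then $\omega(z_*)=2\delta$, so $\delta>0$ and $\omega(x)\leq(2+C_1)\delta$. We claim that
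\begin{equation}\label{eq:psi}
\psi(z_*)\leq CM/p(x).
\end{equation}
If $\delta^2\leq C_1$, log-concavity gives $\psi(z_*)\leq e^{\omega(x)\delta}\leq C$, and $p(x)\leq M$. If $\delta^2>C_1$, then $g(z_*)\geq3\delta^2\psi(z_*)$ and $0<g(x)\leq\omega(x)^2\leq C\delta^2$. By \eqref{eq:gp}, $g(z_*)\leq g(x)M/p(x)$. This proves \eqref{eq:psi} in both cases.

Finally, $\psi\leq0$ on $(-\infty,0]$. By Lemma~\ref{lem:shape}, $\psi\leq e^{-N/2}\psi(z_*)$ on $[0,s_m]$, and $\psi(z)\leq\psi(z_*)e^{-(z-z_*)^2}$ for $z>s_m$. Hence $\ell(\psi)\leq2\psi(z_*)$. Combining \eqref{eq:J}, \eqref{eq:rho}, \eqref{eq:psi} and Lemma~\ref{lem:peak} gives
\[
J\leq CM\rho/p(x)^2\leq C/M\leq C\sqrt T.\qedhere
\]
\end{proof}

\subsection{Existence of a minimiser}\label{app:exist}

\begin{proof}[Proof of Prop.~\ref{prop:exist}]
Take a minimising sequence along which the weights converge, and all locations and pairwise differences converge in $[-\infty,\infty]$. Group the particles into clusters at bounded mutual distance. Let $Q_0$ be the limiting measure of the bounded cluster, possibly zero. Let $Q_1,Q_2,\dots$ be the limits of the escaping clusters after recentring. With $\Delta_0=\mu_{Q_0}-\mu_{P^*}$, we have
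\[
\inf F=\|\Delta_0\|^2+\sum_{j\geq1}\|\mu_{Q_j}\|^2.
\]
Suppose $Q_j\neq0$ for some $j\geq1$. Then $\ell(\Delta_0)<0$, so by Fubini's theorem some translate $Q$ of $Q_j$ has $\int\Delta_0\dd Q<0$. Place that cluster at $Q$ and let the others escape as before. The objective then tends to $\inf F+2\int\Delta_0\dd Q<\inf F$, which is impossible. So $Q_0$ is a probability measure and attains the infimum.
\end{proof}

\subsection{Spurious minima below the threshold}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b$ be a large absolute constant, and put
\[
a=\sqrt N+b,\qquad\nu=\tfrac13\delta_a+\tfrac23\delta_{-a},\qquad I=[a-1,a+1]\cup\{-a\}.
\]
Let $S$ be the doubled list of distinct points $s_1,\dots,s_{N-1}\in(-1,1)$. As these points tend to $0$, taking divided differences shows that $V_S$ tends to the span of $z^je^{-z^2}$, $j<2N-2$. Uniformly for $x\in I$, therefore,
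\[
\|\Pi_Sk_x\|^2\longrightarrow e^{-2x^2}\sum_{j<2N-2}\frac{(2x^2)^j}{j!}\leq\frac{2x^2}{(2x^2-2N)^2}\leq\frac1{2(b-1)^2},
\]
by Chebyshev's inequality for the Poisson distribution. Fix the $s_i$ so that $\|\Pi_Sk_x\|\leq1/(b-1)$ on $I$. Let $P_0$ be uniform on the $s_i$, and take $P^*=(1-\eta)P_0+\eta\nu$ with $\eta>0$ small.

Choose disjoint compact intervals $U_i\subset[-1,1]$ with $s_i$ in the interior of $U_i$. For $x\in I$, let $F_\eta(x)$ be the minimum of $F$ subject to $x_N=x$ and $x_i\in U_i$ for $i<N$. We claim that, uniformly on $I$ as $\eta\to0$,
\begin{equation}\label{eq:Phi}
\frac{F_\eta(x)}{\eta^2}\longrightarrow\Phi(x):=\min\big\{\|f+wk_x-\mu_\nu\|^2:\ f\in V_S,\ w\geq0,\ \ell(f)+w=1\big\}.
\end{equation}
Comparison with $P=P_0$ shows that any minimiser for $F_\eta(x)$ has $\|\mu_P-\mu_{P_0}\|=O(\eta)$. By compactness and injectivity of the embedding, the quantities $w_N$, $w_i-1/(N-1)$ and $x_i-s_i$, $i<N$, then tend to zero. They are in fact $O(\eta)$, since $k_x$, the $k_{s_i}$ and the $\partial k_{s_i}$ are linearly independent, uniformly for $x\in I$. Taylor expansion gives
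\[
\mu_P-(1-\eta)\mu_{P_0}=\eta(f+wk_x)+O(\eta^2),
\]
with $(f,w)$ feasible in \eqref{eq:Phi}. Conversely, every feasible pair in a bounded set arises in this way for small $\eta$. This proves \eqref{eq:Phi}.

We next evaluate $\Phi$. For $f\in V_S$ we have $|\langle f,wk_x-\mu_\nu\rangle|\leq(w+1)\|f\|/(b-1)$. Also $\Phi\leq2$, as is seen from $f=0$ and $w=1$. So $w$ and $\|f\|$ may be restricted to be at most an absolute constant, and dropping the cross term changes $\Phi$ by $O(1/b)$. The least value of $\|f\|^2$ subject to $\ell(f)=1-w$ is $\beta(1-w)^2$, where $\beta=1/T_S\in(0,1]$. Minimising over $w$ yields
\[
\Phi(x)=\|\mu_\nu\|^2+\beta-\frac{(\mu_\nu(x)+\beta)^2}{1+\beta}+O(1/b),
\]
with an absolute implied constant. Up to $O(1/b)$, the function $\mu_\nu$ equals $\frac13e^{-(x-a)^2}$ on $[a-1,a+1]$ and $\frac23$ at $-a$. For $0\leq t_1<t_2$, the increment of $(t+\beta)^2/(1+\beta)$ from $t_1$ to $t_2$ is at least $(t_2^2-t_1^2)/2$. A large absolute $b$ therefore gives
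\[
\Phi(a\pm1)>\Phi(a),\qquad\min_{[a-1,a+1]}\Phi>\Phi(-a).
\]

Fix a small $\eta$, and minimise $F$ over $\mathbf w\in\mathbb S_N$, $x_i\in U_i$ for $i<N$, and $x_N\in[a-1,a+1]$. The locations $x_i$, $i<N$, are interior because they are close to the $s_i$. The location $x_N$ is interior by the first inequality. The minimiser is thus a local minimum of \eqref{eq:problem}. By the second inequality its value exceeds $F_\eta(-a)$, so it is spurious.
\end{proof}

\end{document}
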